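# Optimal Tails of the Total Inferior Sampling Time in Bandit Problems with Side Observations

Claude

*Autonomous unpublished manuscript*

**Abstract**—Side observations can make the expected inferior sampling time of a bandit bounded. The $\log t$ lower bound is then zero and no longer says which rule is best. We consider the total number of inferior pulls over the infinite horizon, or the total regret, and determine how light its tail can be made. Exponential decay rates, one for each configuration, are achieved by a single rule if and only if a tilted Hellinger transform of one round never exceeds one. For generalized linear rewards and an unknown distribution on finitely many side observations, there is a largest rate. It is given by an explicit formula, and one rule attains it at every configuration. In other models the myopic rule can lose a factor of two, or an unbounded factor. For finite families we also determine which $\log t$ constants, finite moments and exponential rates can be achieved together.

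## I. Introduction

The theory of Lai and Robbins [1] ranks allocation rules by the constant in front of $\log t$ in their expected inferior sampling time. Wang, Kulkarni and Poor [2], following Woodroofe [3], let the player see a side observation $X_t$ before each decision, and showed that the $\log t$ term can then disappear. This happens when the law of $X_t$ identifies the configuration. It also happens when the best arm changes with $X_t$, so that optimal play samples every arm. These are the cases in which side information helps most, but in them the lower bound is zero and all rules with bounded expectation are tied.

In such cases the total number of inferior pulls over the infinite horizon is a finite random variable. We ask how light its tail can be. If the total exceeds $n$ with probability $e^{-\lambda n+o(n)}$, then with probability $1-\delta$ the player makes at most about $\lambda^{-1}\log(1/\delta)$ mistakes in all time. We seek the best $\lambda$ for rules that know neither a horizon nor $\delta$.

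Earlier work has studied the mean and the tail separately. Optimal $\log t$ constants for structured and contextual problems are given in [4]–[6], and conditions for bounded regret in [6]–[9]. The proof for direct information in [2] yields a positive but unspecified exponent. Salomon and Audibert [10] characterized the finite families in which logarithmic regret can be guaranteed with polynomially small failure probability. Fan and Glynn [11] showed that rules attaining the Lai–Robbins constant have heavy regret tails, and that more exploration buys a better polynomial tail. Further tradeoffs and sharp tail results for unstructured bandits appear in [12]–[14]. These concern the regret up to a growing horizon. Optimal error exponents for a single terminal decision are studied in [15]–[17]. We know of no earlier determination of the optimal tail of the total.

We treat four settings.

1. **General Families:** We find the exact set of achievable exponents (Theorems 1 and 2). Any finite number of arms is allowed, the family may be uncountable, and the law of $X_t$ may depend on the configuration.

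2. **Direct Information:** Even when the choice of arm has no effect on learning, the maximum likelihood rule can obtain only half of the optimal exponent (Corollary 1).

3. **Best Arm as a Function of $X_t$:** For generalized linear rewards with the law of $X_t$ unknown, we give an explicit exponent that no uniformly good rule exceeds at any configuration and that one rule attains at all of them (Theorem 3). This is a counterpart of the Lai–Robbins constant for the bounded regime. When the law of $X_t$ is known, deliberate exploration can raise the exponent by an unbounded factor (Corollary 2).

4. **Mixed Case:** For finite families we find all achievable combinations of $\log t$ constants, moments and exponents (Theorems 4 and 5).

Section II gives the formulation, and Sections III through VI treat the four settings in turn. Proofs are in the appendices.

## II. General Formulation

There are $K$ arms and a known family $\mathcal C$ of configurations. Under $C\in\mathcal C$, the side observations $X_t\in\mathbf X$ are i.i.d. with density $g_C$. The player chooses an arm $\phi_t$, possibly at random, from the past and $X_t$. The player then receives a reward $Y_t$ with density $f_C(y|X_t,\phi_t)$. Densities are taken with respect to fixed $\sigma$-finite measures, written $dx$ and $dy$.

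The best arm is $M_C(x)$, and we call the map $M_C$ the *policy* of $C$. Pulling arm $a$ incurs a loss $\ell_C(x,a)\ge0$, which vanishes exactly when $a=M_C(x)$. The choice $\ell_C=1\{a\ne M_C(x)\}$ gives the inferior sampling time, and the gap in mean reward gives the regret. Further notation is collected in Table I.

**TABLE I: Glossary**

| Notation | Description |
|---|---|
| $Z_t$, $p_C$ | The round $Z_t=(X_t,\phi_t,Y_t)$, and $p_C(x,a,y)=g_C(x)f_C(y\mid x,a)$ |
| $T_C(t)$ | The inferior sampling time $\sum_{\tau\le t}1\{\phi_\tau\ne M_C(X_\tau)\}$ |
| $L_C(t)$, $L_C$ | The loss $\sum_{\tau\le t}\ell_C(X_\tau,\phi_\tau)$, and the total $L_C=L_C(\infty)$ |
| $I(C,C'\mid x,a)$ | The Kullback–Leibler (K-L) number $\int f_C\log(f_C/f_{C'})\,dy$ at $(x,a)$ |
| $I(C,C')$ | The K-L number $\iint p_C\log(p_C/p_{C'})\,dx\,dy$ of one round with $a=M_C(x)$ |
| $d(C,C')$ | The loss rate $\int g_C(x)\,\ell_{C'}(x,M_C(x))\,dx$ |
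| $\Vert h\Vert$ | $\sum_a\iint\lvert h(x,a,y)\rvert\,dx\,dy$ |

**Definition 1 (Uniformly Good Rules).** A rule is *uniformly good* if $\mathsf E_CT_C(t)=o(t^\alpha)$ for all $C$ and all $\alpha>0$.

**Definition 2 (Exponents).** The exponent of a rule at $C$ is
$$\mathcal E_C=\liminf_{n\to\infty}-\frac1n\log \mathsf P_C(L_C\ge n).$$
A rule *achieves* a profile $\lambda:\mathcal C\to[0,\infty)$ if $\mathcal E_C\ge\lambda_C$ for all $C$. Equivalently, $\mathsf E_Ce^{sL_C}<\infty$ whenever $0<s<\lambda_C$.

Two conditions are in force throughout.

**Condition 1.** The set of policies $\mathcal M=\{M_C:C\in\mathcal C\}$ is finite.

**Condition 2.** $\mathcal C$ is an increasing union of subfamilies $\mathcal C_k$, with constants $b_k\ge1$, such that:

- (a) $1/b_k\le\ell_C(x,a)\le b_k$ for $C\in\mathcal C_k$ and $a\neq M_C(x)$.
- (b) $\iint p_C\log^2(p_C/p_{C'})\,dx\,dy\le b_k$ for every arm and all $C,C'\in\mathcal C_k$.
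- (c) For each $\delta>0$, $\mathcal C_k$ splits into finitely many cells. On each cell, $\ell_C$ varies by at most $\delta$ in supremum norm, and the $p_C$ have a common measurable upper bound $\bar p$ with $\iint\bar p\,dx\,dy\le1+\delta$ for every arm.

Condition 1 holds whenever $\mathbf X$ or $\mathcal C$ is finite. Condition 2(c) is the usual bracketing condition of likelihood theory, and is trivial for finite $\mathcal C$. No regularity is required of the profile $\lambda$.

## III. General Families

### A. Formulation

Given a profile $\lambda$, put $u_C=p_C\,e^{\lambda_C\ell_C}$. For a finitely supported probability vector $q$ on $\mathcal C$, define
$$\Phi_\lambda(q)=\int\min_a\int\prod_{C:\,q_C>0}u_C(x,a,y)^{q_C}\,dy\,dx .$$
We call $\lambda$ *feasible* if $\Phi_\lambda(q)\le1$ for every such $q$.

The Hellinger transform, that is, the integral of $\prod p_C^{q_C}$, measures how easily one round of data can resemble all the configurations in $q$ at once. The exponential factors charge each configuration for the arm pulled. The minimum is the player's best reply after seeing $x$.

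### B. Lower Bound on the Tail

**Theorem 1.** For any rule, the following hold.

1. Every profile that it achieves is feasible.
2. If $\mathsf E_CT_C(t)=o(t)$ and $d(C,C')>0$, then $\mathcal E_{C'}\le I(C,C')/d(C,C')$.

The proof is in Appendix A.

### C. Scheme Achieving the Lower Bound

**Theorem 2 (Tightness).** Every feasible profile is achieved by some rule.

*Note:* Feasibility involves only finitely many configurations at a time. Hence a profile is achievable on $\mathcal C$ as soon as it is achievable on each finite subfamily.

The scheme runs in epochs of length $n_j=2^j$. Epoch $j$ uses the parameters of a stage $k=k_j$, where $k_j\to\infty$ slowly. At stage $k$, the set $\{C\in\mathcal C_k:\lambda_C\le k\}$ is divided into cells $i=1,\dots,N$. On cell $i$ we use close upper bounds $\bar p_i\ge p_C$ and $v_i\ge u_C$. A small $\eta>0$ is also fixed. These choices are specified in Appendix B. The first trial rule is any policy in $\mathcal M$.

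> **Algorithm 1** (epoch $j$).
>
> *Variables:* $P_i$ and $W_i$ are the products of $\bar p_i(Z_\tau)$ and $v_i(Z_\tau)$ over the completed rounds of the current phase.
>
> 1. **Trial.** Follow the trial rule until the epoch ends or the alarm $\max_iW_i>e^{n_j/k}\max_iP_i$ sounds.
> 2. **Recovery.** In each remaining round, set $q_i\propto W_i^\eta$ and pull an arm minimizing $\int\big(\sum_iq_iv_i(X_t,a,y)^\eta\big)^{1/\eta}dy$.
> 3. **Selection.** Take as the next trial rule a policy in $\mathcal M$ that disagrees with the fewest decisions of this epoch.

The recovery rule favors configurations that are likely or that have already suffered. Such loss-weighted likelihoods are the information state of risk-sensitive control [18]. Related ideas are biased maximum likelihood [19], approachability [20] and the decision–estimation tradeoff [21]. The use of a monitored rule with a safe fallback appears in [22].

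Recovery alone gives only $\mathsf E_Ce^{\lambda_CL_C(t)}=O(e^{\epsilon t})$, which says nothing about the total. Trials are what make the total finite, since a correct trial incurs no loss. The difficulty is to end wrong trials without lowering any exponent, while almost never ending correct ones. Appendix B shows that the alarm does both.

## IV. Direct Information

Let $\theta>\vartheta$, and consider the two-armed configurations $C_1=(\theta,\vartheta)$ and $C_2=(\vartheta,\theta)$. Rewards are Gaussian with these means and unit variance, independently of $X_t$. Under $C_i$, let $X_t\sim\mathcal N(m_i,1)$. The loss is the inferior sampling time. Put
$$I=\tfrac12(m_1-m_2)^2+\tfrac12(\theta-\vartheta)^2 .$$

**Corollary 1.** Positive exponents $(\lambda_1,\lambda_2)$ are achievable if and only if $\lambda_1+\lambda_2\le I$. The maximum likelihood rule has exponent at most $I/4$ at each configuration.

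*Note:* Both arms are equally informative here, so the maximum likelihood rule minimizes the sum of the two expected losses. Yet it gets at most half of the achievable common exponent $I/2$. On ambiguous data it can be wrong in every round. A rule that alternates on such data makes $n$ errors only if the ambiguity lasts $2n$ rounds.

The proof is in Appendix C.

## V. Best Arm as a Function of $X_t$

### A. Formulation

Let $\mathbf X$ be finite. Each pair $(x,a)$ has a known feature $z(x,a)\in\mathbb R^m$, and different arms have different features at each $x$. Rewards come from a nondegenerate exponential family:
$$f_\theta(y|x,a)=\exp\{y\langle z(x,a),\theta\rangle-\psi(\langle z(x,a),\theta\rangle)\}.$$
Here $\theta$ ranges over an open convex set $\Theta$, on which all natural parameters are interior to the domain of $\psi$. This includes Gaussian linear, logistic and Poisson bandits.

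Let $\Theta'$ be the dense open subset on which the best arm $M_\theta(x)$ is unique for every $x$, and assume that at least two policies occur. A configuration is a pair $C=(G,\theta)$, with $\theta\in\Theta'$ and $G$ any positive probability vector on $\mathbf X$. The loss $\ell_\theta$ is either the indicator or the gap in mean reward.

Define $\lambda^*(G,\theta)$ as the largest $\lambda\ge0$ such that
$$\sum_xG(x)\exp\big\{\lambda\,\ell_\theta(x,M_\vartheta(x))-I(\vartheta,\theta\,|\,x,M_\vartheta(x))\big\}\le1\quad\text{for all }\vartheta\in\Theta'.\tag{1}$$

### B. A Uniformly Best Exponent

**Theorem 3.**

1. Every uniformly good rule has $\mathcal E_C\le\lambda^*(C)$ at every $C$.
2. One rule achieves $\lambda^*$ at all configurations.
3. Suppose that for each $\sigma\in\mathcal M$ the vectors $z(x,\sigma(x))$, $x\in\mathbf X$, span $\mathbb R^m$. Then $\lambda^*>0$ everywhere. The rule of part 2 is then uniformly good, and its exponent equals $\lambda^*$.

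The spanning assumption is the linear form of the implicitly revealing property of [2]; see also [6], [8].

*Example:* In the Gaussian example of [2, Sec. V], arm $i$ has reward $\mathcal N(\theta_ix,1)$ and $x=\pm1$. For $\theta_1>\theta_2$, the optimal exponent of the total inferior sampling time is
$$\lambda^*=-\log\max_{\mu}\Big[G(1)\,e^{-(\mu-\theta_2)^2/2}+G(-1)\,e^{-(\mu-\theta_1)^2/2}\Big].$$

### C. Known Distribution of $X_t$

In this example $\lambda^*$ stays bounded as the arms move apart, because an unlucky run of side observations can hide an arm. A player who knows $G$ can recognize such a run and explore during it.

To measure the gain, let $X_t=\pm1$ with known equal probabilities. Arm 1 has reward $\mathcal N(\theta x,1)$ with $\theta\in\{-R,R\}$, and arm 2 has reward $\mathcal N(0,1)$. The loss is the inferior sampling time.

**Corollary 2.** As $R\to\infty$, the largest exponent achievable at both configurations together is $(1+o(1))R\sqrt{2\log2}$. The myopic maximum likelihood rule has exponent at most $\log2$ for every $R$.

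Thus the conflict between learning and control, which disappears at the $\log t$ scale, persists in the tail. The proofs for this section are in Appendix C.

## VI. Mixed Case

### A. Formulation

Let $\mathcal C$ and $\mathbf X$ be finite, with all $g_C$ positive and no two $p_C$ equal almost everywhere. Put
$$B(C)=\{C':M_{C'}\ne M_C,\ I(C,C')=0\}.$$
These configurations call for a different policy, but cannot be detected while $M_C$ is followed. The implicitly revealing configurations of [2] have $B(C)=\emptyset$.

A *specification* assigns to each $C$ finite numbers $c_C\ge0$, $\rho_C\ge1$ and $\lambda_C\ge0$, with $\rho_C=1$ and $\lambda_C=0$ whenever $B(C)\ne\emptyset$. A rule *meets* the specification if
$$\limsup_{t\to\infty}\frac{\mathsf E_CL_C(t)}{\log t}\le c_C\quad\text{for all }C,$$
$$\mathsf E_CL_C^{\rho_C}<\infty\ \text{ and }\ \mathcal E_C\ge\lambda_C\quad\text{whenever }B(C)=\emptyset .$$
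With $w\ge0$ indexed by the pairs $(x,a)$ having $a\ne M_C(x)$, define
$$c_\rho(C)=\min\Big\{\sum_{x,a} w(x,a)\ell_C(x,a):\ \sum_{x,a} w(x,a)I(C,C'|x,a)\ge\rho_{C'}\ \ \forall C'\in B(C)\Big\}.\tag{2}$$
For $\rho\equiv1$ this is the constant of [4], [5]. In the model of [2], under its saddle point condition, it equals $1/K_{C_0}$.

### B. Lower Bound

**Theorem 4.** If $B(C)\ne\emptyset$, every uniformly good rule has $L_C=\infty$ almost surely under $C$. A specification can be met only if

- (i) $\lambda$ is feasible;
- (ii) $\lambda_{C'}\,d(C,C')\le I(C,C')$ for all $C,C'$;
- (iii) $c_C\ge c_\rho(C)$ for all $C$.

Condition (iii) is the structured form of the tradeoff found in [11].

### C. Scheme Achieving the Lower Bound

**Theorem 5 (Tightness).** Every specification satisfying (i)–(iii) is met by some rule.

Conditions (i) and (ii) do not involve $c$ or $\rho$. So any exponents available to a uniformly good rule can be had together with the optimal $\log t$ constants.

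**Corollary 3.** For uniformly good rules, each configuration is of one of three types.

1. If $B(C)\ne\emptyset$, the total is infinite.
2. If $B(C)=\emptyset$ but $C\in B(C_0)$ for some $C_0$, the exponent is zero. Any prescribed moment of the total can be made finite, at the price given by (2).
3. At all remaining configurations, the exponents can be made positive simultaneously.

The scheme uses a default rule in the style of Chernoff [23] and of [4]. Let $w_C$ attain (2). Define a randomized policy $\pi_C$ by $g_C(x)\pi_C(a|x)=\alpha w_C(x,a)$ for $a\ne M_C(x)$. Here $\alpha>0$ is so small that $M_C(x)$ always keeps probability at least $1/2$.

> **Algorithm 2** (default rule, at its own time $t$).
>
> *Variables:* $\Lambda_t(C,C')$ is the log-likelihood ratio of $C$ to $C'$ over this rule's first $t$ rounds, and $h_C(t)=\rho_C\log t+\sqrt{\log t}$. The estimate $\hat C$ maximizes the likelihood of this rule's past uniform pulls only.
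>
> 1. **Exploit.** If $\Lambda_{t-1}(\hat C,C')\ge h_{C'}(t)$ for all $C'$ with $M_{C'}\ne M_{\hat C}$, pull $M_{\hat C}(X_t)$.
> 2. **Test.** Otherwise, let this be the $s$th testing round. If $s$ is a perfect square, pull a uniformly random arm. If not, draw the arm from $\pi_{\hat C}(\cdot|X_t)$.

We then run Algorithm 1 with a different selection step. Fix a small $\kappa_0>0$. Call $C$ *confirmed* in epoch $j$ if

- $\lambda_C>0$,
- at most $\kappa_0n_j$ decisions of the epoch disagree with $M_C$, and
- the likelihood of $C$ over the epoch is at least $e^{-\kappa_0n_j}$ times the largest one.

If some $C$ is confirmed, the next trial rule is the policy of any such $C$. Otherwise it is Algorithm 2, resumed where it last stopped. The analysis is in Appendix D.

## VII. Conclusion

When side observations make the inferior sampling time bounded, the tail of its total still separates good rules from optimal ones, and the optimum can be found exactly. Table II summarizes the results. They do not cover infinitely many optimal policies, as arise when a decision boundary moves continuously. We also make no claim of computational efficiency.

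**TABLE II: Summary**

| Setting | Result |
|---|---|
| General families | $\lambda$ is achievable iff $\Phi_\lambda\le1$ |
| Direct information | Maximum likelihood can lose a factor of two |
| Generalized linear rewards, $G$ unknown | The exponent (1) is uniformly best |
| $G$ known | Myopic play can lose an unbounded factor |
| Finite mixed case | $(c,\rho,\lambda)$ can be met iff (i)–(iii) hold |

## Appendix A: Proof of Theorem 1

The first $t$ rounds have density $\prod_{\tau\le t}p_C(Z_\tau)$ with respect to a measure that contains the rule's selection probabilities and does not depend on $C$. We write $\int_t$ for integration against this measure. For $h\ge0$, put
$$J(h)=\int\min_a\int h(x,a,y)\,dy\,dx.$$

Two standard facts are used throughout. First, a nonnegative supermartingale starting at 1 ever reaches $z$ with probability at most $1/z$ (Ville's inequality). Second, for any event $A$, data processing gives
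$$P(A)\log\frac1{Q(A)}\le \mathrm{KL}(P\|Q)+\log2.\tag{3}$$

*Part 1.* By Hölder's inequality, and then by integrating out the rounds from last to first,
$$\prod_C\big(\mathsf E_Ce^{\lambda_CL_C(t)}\big)^{q_C}=\prod_C\Big(\int_t\prod_{\tau\le t}u_C(Z_\tau)\Big)^{q_C}\ge\int_t\prod_{\tau\le t}\prod_Cu_C(Z_\tau)^{q_C}\ge\Phi_\lambda(q)^t .$$
This holds for every profile. If $\lambda$ is achieved, apply it to $s\lambda$ with $s<1$. The left side is then bounded in $t$, so $\Phi_{s\lambda}(q)\le1$. The losses involved are bounded, so we may let $s\uparrow1$.

*Part 2.* Write $d=d(C,C')$ and take $k$ with $C,C'\in\mathcal C_k$. We have
$$L_{C'}(t)\ge\sum_{\tau\le t}\ell_{C'}(X_\tau,M_C(X_\tau))-b_kT_C(t).$$
Hence $\mathsf P_C(L_{C'}(t)\ge(d-\epsilon)t)\to1$ for each $\epsilon>0$. By Condition 2(b) and the Cauchy–Schwarz inequality, the K-L number of the first $t$ rounds is at most
$$tI(C,C')+2\sum_{\tau\le t}\sqrt{Kb_k\,\mathsf P_C(\phi_\tau\ne M_C(X_\tau))}=tI(C,C')+o(t).$$
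By (3), $-\log\mathsf P_{C'}(L_{C'}\ge(d-\epsilon)t)\le tI(C,C')+o(t)$. Let $t\to\infty$ and then $\epsilon\downarrow0$. ∎

## Appendix B: Proof of Theorem 2

Fix a feasible $\lambda$. Let $\mathcal D_k=\{C\in\mathcal C_k:\lambda_C\le k\}$; these sets increase to $\mathcal C$.

For each $\delta\in(0,1]$, we can split $\mathcal D_k$ into cells $i=1,\dots,N$, with representatives $C_i$ and functions $\bar p_i,v_i$, so that every $C$ in cell $i$ satisfies
$$p_C\le\bar p_i,\qquad u_C\le v_i,\qquad\|\bar p_i-p_C\|\le\delta,\qquad\|v_i-u_C\|\le\delta.\tag{4}$$
Indeed, take fine enough cells in Condition 2(c) and subdivide them until $\lambda_C\ell_C$ varies by at most a small $\delta'$ on each. Then put $v_i=\bar p_i\exp(\lambda_{C_i}\ell_{C_i}+\delta')$. Note that $\|v_i\|\le H:=Ke^{kb_k}+1$.

The first lemma compares power means with geometric means, with an error that does not depend on $N$.

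**Lemma 1.** Let $r\ge1$ be an integer. Suppose that $J\big(\prod_{l=1}^mv_{i_l}^{1/m}\big)\le1+\epsilon$ for all $m\le2^r$ and all $i_1,\dots,i_m$. For a probability vector $q$, put $\bar v_\eta=(\sum_iq_iv_i^\eta)^{1/\eta}$. Then
$$J(\bar v_{2^{-r}})\le1+\epsilon+2H/\sqrt r.$$

*Proof.* The function $\bar v_\eta$ increases with $\eta$, and $\|\bar v_1\|\le H$. So some $m\in\{1,2,4,\dots,2^{r-1}\}$ has $\|\bar v_{1/m}-\bar v_{1/(2m)}\|\le H/r$.

Draw $i_1,\dots,i_m$ independently from $q$. Put $U=\prod_lv_{i_l}^{1/m}$ and $V=\bar v_{1/(2m)}$. Pointwise, $\mathsf EU=\bar v_{1/m}$ and $\mathsf E\sqrt U=\sqrt V$. Hence $\mathsf E(\sqrt U-\sqrt V)^2=\bar v_{1/m}-V$. Writing $|U-V|=|\sqrt U-\sqrt V|(\sqrt U+\sqrt V)$ and applying Cauchy–Schwarz, we get
$$\mathsf E\|U-V\|\le\sqrt{H/r}\,\sqrt{4H}.$$
The functional $J$ is monotone and 1-Lipschitz for $\|\cdot\|$. Therefore $J(\bar v_{2^{-r}})\le J(V)\le\mathsf EJ(U)+2H/\sqrt r$. ∎

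**Lemma 2 (Recovery).** Given $k$ and $\epsilon>0$, there is $\eta>0$ such that, for all small $\delta$, the recovery rule satisfies
$$\mathsf E_Ce^{\lambda_CL_C(n)}\le N^{1/\eta}e^{\epsilon n}\quad\text{for all }n\text{ and all }C\in\mathcal D_k .$$

*Proof.* Choose $r$ with $2H/\sqrt r\le\epsilon/2$, and let $\eta=2^{-r}$. Let $m\le2^r$. In the product $\prod_lv_{i_l}^{1/m}$, replace each $v_{i_l}$ by $u_{C_{i_l}}$, one at a time. By $v^{1/m}-u^{1/m}\le(v-u)^{1/m}$ and Hölder's inequality, each replacement changes the product by at most $\delta^{1/m}H$ in norm. The final product has $J\le1$ by feasibility. So for small $\delta$, Lemma 1 applies with $\epsilon/2$ and gives $J(\bar v_\eta)\le1+\epsilon$ for every $q$.

Put $V(t)=(\sum_iW_i(t)^\eta)^{1/\eta}$. Then $V(t)=V(t-1)\,\bar v_\eta(Z_t)$, where $q$ is the vector used in round $t$. (If $V(t-1)=0$, any arm may be pulled.) The rule picks the arm attaining the minimum in $J(\bar v_\eta)$. Hence $\int_nV(n)\le N^{1/\eta}(1+\epsilon)^n$. Finally, $\prod_{\tau\le n}u_C(Z_\tau)\le V(n)$ by (4). ∎

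**Lemma 3.** If $\lambda_C>0$, then
$$\lambda_{C'}\,d(C,C')\le I(C,C')\quad\text{for all }C'.\tag{5}$$

*Proof.* Let $\xi(x,a)=\int f_C\log(u_{C'}/p_C)\,dy$. It is $g_C$-integrable by Condition 2. Put mass $1-s$ on $C$ and $s$ on $C'$. Using $e^z\ge1+z$,
$$1\ge\Phi_\lambda(q)\ge1+s\int g_C(x)\min_a\big[(s^{-1}-1)\lambda_C\ell_C(x,a)+\xi(x,a)\big]dx .$$
As $s\downarrow0$, the minimum increases to $\xi(x,M_C(x))$. By monotone convergence, $\int g_C(x)\xi(x,M_C(x))\,dx\le0$, which is (5). ∎

**Lemma 4 (Alarm).** Given $k$, there is $\gamma\in(0,1/k]$ such that the following hold for all small $\delta$, all $n$, all $C\in\mathcal D_k$ and every rule. Let $\tau$ be the first $t$ with $\max_iW_i(t)>e^{n/k}\max_iP_i(t)$.

1. $\mathsf E_Ce^{\lambda_CL_C(\tau\wedge n)}\le H(n+1)Ne^{2n/k}$.
2. If $C$ satisfies (5), then $\mathsf P_C(\tau\le n,\ T_C(\tau)\le\gamma n)\le Ne^{-\gamma n}$.

*Proof.* For part 1, take $\delta\le1/k$. One round multiplies $e^{\lambda_CL_C(t)}$ by at most $H$, so
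$$e^{\lambda_CL_C(\tau\wedge n)}\le H\sum_{t=0}^n1\{\tau>t\}\,e^{\lambda_CL_C(t)}.$$
By (4), each term of the sum has expectation at most
$$\int_t1\{\tau>t\}\max_iW_i(t)\le e^{n/k}\sum_i\int_tP_i(t)\le e^{n/k}N(1+\delta)^n .$$

For part 2, fix a cell $i$. Let $\zeta=\log(u_{C_i}/p_C)$ in a round played with $M_C$. By (5), $\mathsf E_C\zeta\le0$. For $s\in(0,1)$,
$$e^{s\zeta}\le1+s\zeta+s^2(\zeta^2+e^\zeta).$$
Condition 2 therefore gives $\mathsf E_Ce^{s\zeta}\le1+Bs^2$, with $B$ depending only on $k$. Replacing $u_{C_i}$ by $v_i$ adds at most $\delta^s$, by subadditivity and concavity of $z^s$. For the other arms we use $v_i^sp_C^{1-s}\le v_i+p_C$. Thus, however the arm is chosen, and for any $b>0$,
$$\mathsf E_C\Big[(v_i/p_C)^s(Z_t)\,e^{-b1\{\phi_t\ne M_C(X_t)\}}\,\Big|\,\text{past}\Big]\le1+Bs^2+\delta^s+e^{-b}(H+K).$$
Choose $s$ small and then $b$ large, so that the right side is at most $e^{s/(2k)}$ for all small $\delta$. Then
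$$\Big(W_i(t)\Big/\prod_{t'\le t}p_C(Z_{t'})\Big)^s\,e^{-bT_C(t)-st/(2k)}$$
is a supermartingale. Put $\gamma=s/(2k(b+1))$.

Since $\max_iP_i(t)\ge\prod_{t'\le t}p_C(Z_{t'})$, on the event in part 2 one of these $N$ supermartingales reaches
$$\exp\{sn/k-b\gamma n-sn/(2k)\}=e^{\gamma n}.$$
Ville's inequality completes the proof. ∎

*Choice of parameters.* For each $k$, take $\gamma$ from Lemma 4, then $\eta$ from Lemma 2 with $\epsilon=\gamma/2$, and then one $\delta$ small enough for both. For fixed $k$ and all large $j$,
$$H(n_j+1)N^{1+1/\eta}\le e^{n_j/k},\qquad N^{1+1/\eta}e^{-\gamma n_j/2}\le e^{-\sqrt{n_j}},\qquad\gamma\ge1/j.\tag{6}$$
Let $k_j\to\infty$ so slowly that (6) holds with $k=k_j$ for all large $j$.

Fix $C$ with $\lambda_C>0$. Let $D_j$ be the loss $\ell_C$ incurred in epoch $j$, and let $\mathcal F_j$ be the history before that epoch. Call the epoch *good* if its trial rule is a policy equal to $M_C$ almost surely under $g_C$, and *bad* otherwise.

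**Lemma 5.** Suppose the selection step satisfies, for some $A,\kappa>0$ and all $j$,
$$\mathsf P_C(\text{epoch }j+1\text{ is bad},\ D_j<\kappa n_j\mid\mathcal F_j)\le Ae^{-\kappa n_j}.\tag{7}$$
Then $\mathcal E_C\ge\lambda_C$.

*Proof.* Consider $j$ so large that $C\in\mathcal D_{k_j}$ and (6) holds. Lemma 2 and part 1 of Lemma 4 give
$$\mathsf E_C[e^{\lambda_CD_j}\mid\mathcal F_j]\le e^{4n_j/k_j}.\tag{8}$$
In a good epoch there is no loss before the alarm. Lemmas 2 and 3 and part 2 of Lemma 4 then give the stronger bound
$$\mathsf E_C[e^{\lambda_CD_j}\mid\mathcal F_j]\le1+e^{-\sqrt{n_j}}.\tag{9}$$

Let $\lambda'=(1-\epsilon)\lambda_C$ with $0<\epsilon<1$. Split according to whether $D_j\ge\kappa n_j$, and use Hölder's inequality with (7) on the second part:
$$\mathsf E_C[e^{\lambda'D_j};\text{ epoch }j+1\text{ bad}\mid\mathcal F_j]\le e^{4n_j/k_j}\big(e^{-\epsilon\lambda_C\kappa n_j}+A^\epsilon e^{-\epsilon\kappa n_j}\big)\le e^{-\beta n_j}.\tag{10}$$
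The last inequality holds for some $\beta>0$ and all large $j$, because $k_j\to\infty$.

Put $\omega_j=1$ if epoch $j$ is good, and $\omega_j=e^{4n_j/k_j}$ if it is bad. By (8)–(10), for large $j$,
$$\mathsf E_C[e^{\lambda'D_j}\omega_{j+1}\mid\mathcal F_j]\le\mathsf E_C[e^{\lambda'D_j}\mid\mathcal F_j]+e^{8n_j/k_{j+1}-\beta n_j}\le\omega_j\big(1+2e^{-\sqrt{n_j}}\big).$$
The product of the factors $1+2e^{-\sqrt{n_j}}$ converges, and the early epochs have bounded loss. So $\mathsf E_C[e^{\lambda'(D_1+\dots+D_{j-1})}\omega_j]$ is bounded in $j$. Since $\omega_j\ge1$, we get $\mathsf E_Ce^{\lambda'L_C}<\infty$. ∎

It remains to check (7) for Algorithm 1. Let $C\in\mathcal C_k$. Let $d$ be the least positive value of $\mathsf P_C(\sigma(X_1)\ne M_C(X_1))$ over $\sigma\in\mathcal M$. If there is none, every epoch is good.

Suppose $D_j<dn_j/(4b_k)$. Then $M_C$ disagrees with fewer than $dn_j/4$ decisions of the epoch, and hence so does the selected policy. The two policies therefore differ at fewer than $dn_j/2$ of the epoch's side observations. By Hoeffding's inequality, the probability that this happens for some wrong policy is at most $|\mathcal M|e^{-d^2n_j/2}$. This gives (7) and proves Theorem 2. ∎

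## Appendix C: Proofs of Theorem 3 and Corollaries 1 and 2

*Proof of Theorem 3.* Condition 1 is clear. For Condition 2, exhaust the set of pairs $(G,\theta)$ by compact sets. Parts (a) and (b) follow by continuity. For (c), the reward densities near $\theta$ are bounded by $f_\theta\,e^{\delta(1+|y|)}$, whose integral tends to 1 as $\delta\downarrow0$.

For part 1, fix $C=(G,\theta)$. By Theorem 1, $\mathcal E_C$ is finite and $\mathcal E_C\,d(\tilde C,C)\le I(\tilde C,C)$ for every $\tilde C$. Given $\vartheta\in\Theta'$, let $h(x)$ be the expression in braces in (1), with $\lambda=\mathcal E_C$. Take $\tilde C=(\tilde G,\vartheta)$ with $\tilde G\propto Ge^h$. Then
$$0\ge\mathcal E_C\,d(\tilde C,C)-I(\tilde C,C)=\sum_x\tilde G(x)h(x)-\mathrm{KL}(\tilde G\|G)=\log\sum_xG(x)e^{h(x)}.$$
So $\mathcal E_C$ satisfies (1).

For part 2, we show that $\lambda^*$ is feasible. Given $q$, write $C=(G_C,\theta_C)$ and put $\bar\theta=\sum_Cq_C\theta_C\in\Theta$. Choose a sequence in $\Theta'$ that converges to $\bar\theta$ and has a constant policy $\sigma$. By continuity, (1) holds for each $C$ and $\lambda=\lambda^*(C)$, with $\vartheta$ replaced by $\bar\theta$ and $M_\vartheta$ by $\sigma$.

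In an exponential family, with $z=z(x,a)$,
$$\int\prod_Cf_{\theta_C}^{q_C}\,dy=\exp\Big\{\psi(\langle z,\bar\theta\rangle)-\sum_Cq_C\psi(\langle z,\theta_C\rangle)\Big\}=\exp\Big\{-\sum_Cq_CI(\bar\theta,\theta_C|x,a)\Big\}.$$
Choosing $a=\sigma(x)$ and applying Hölder's inequality, we obtain
$$\Phi_{\lambda^*}(q)\le\prod_C\Big(\sum_xG_C(x)\,e^{\lambda^*(C)\ell_C(x,\sigma(x))-I(\bar\theta,\theta_C|x,\sigma(x))}\Big)^{q_C}\le1 .$$
Theorem 2 now applies.

For part 3, fix $(G,\theta)$. Inequality (1) is trivial when $M_\vartheta=M_\theta$. All other $\vartheta$ are bounded away from $\theta$. By the spanning assumption, $\max_x|\langle z(x,M_\vartheta(x)),\vartheta-\theta\rangle|$ is bounded below for them.

In a one-parameter exponential family, the K-L number grows as its first argument moves away from its second. So each such $\vartheta$ has some $x$ with $I(\vartheta,\theta|x,M_\vartheta(x))\ge\beta$, where $\beta>0$ does not depend on $\vartheta$. The sum in (1) is then at most
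$$e^{\lambda\max\ell_\theta}\big(1-(1-e^{-\beta})\min_xG(x)\big),$$
which is below 1 for small $\lambda>0$. Finally, positive exponents imply bounded expected loss. ∎

*Proof of Corollary 1.* For $q=(s,1-s)$,
$$\Phi_\lambda(q)=e^{-s(1-s)I}\min\{e^{s\lambda_1},e^{(1-s)\lambda_2}\}.$$
This exceeds 1 exactly when $0<s<1$, $\lambda_1>(1-s)I$ and $\lambda_2>sI$. Such an $s$ exists if and only if $\lambda_1+\lambda_2>I$.

For the maximum likelihood rule, move all the means a fraction $1/2+\epsilon$ of the way from $C_1$ to $C_2$. Under this law, the log-likelihood ratio of $C_1$ to $C_2$ has drift $-2\epsilon I$, so the rule eventually always pulls arm 2. The K-L number of this law with respect to $C_1$ is $(1/2+\epsilon)^2I$ per round. By (3), $\mathcal E_{C_1}\le(1/2+\epsilon)^2I$. Let $\epsilon\downarrow0$ and use symmetry. ∎

*Proof of Corollary 2.* Let $I=2R^2$, and let both exponents equal $\lambda$. By symmetry, it suffices to put mass $s\le1/2$ on $-R$. With $D=s(1-s)I$,
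$$\Phi_\lambda=\tfrac12\min\{e^{\lambda s-D},e^{\lambda(1-s)}\}+\tfrac12\min\{e^{\lambda(1-s)-D},e^{\lambda s}\}.$$

Take $\lambda=(1-\epsilon)\sqrt{I\log2}$. For $s\ge\lambda/I$, the first entry of each minimum is at most 1. For $s\le\lambda/I$, we have $\Phi_\lambda\le\frac12e^{\lambda s}(1+e^{-sI/2})$. This bound is convex in $s$ and equals 1 at $s=0$. At $s=\lambda/I$ it equals $2^{(1-\epsilon)^2-1}(1+e^{-\lambda/2})$, which is below 1 for large $R$. So $\lambda$ is feasible.

Now take $\lambda=(1+\epsilon)\sqrt{I\log2}$ and $s=(\log2)/\lambda$. Then $\lambda(1-s)-D\to\infty$. For large $R$ the second minimum equals 2, and $\Phi_\lambda>1$.

Finally, the myopic rule holds the wrong estimate at some time with positive probability. With conditional probability $2^{-n}$, the next $n$ side observations all lead it to arm 2. These pulls are inferior and carry no information, so its exponent is at most $\log2$. ∎

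## Appendix D: Proofs of Theorems 4 and 5 and Corollary 3

*Proof of Theorem 4.* Let $C'\in B(C)$, and suppose $\mathsf P_C(L_C<\infty)>0$. Then for some $t_0$, the rule follows $M_C$ at all times after $t_0$ with positive $\mathsf P_C$-probability. On this event the likelihood ratio of $C'$ to $C$ is positive and constant after $t_0$. So the event has positive $\mathsf P_{C'}$-probability. Then $\mathsf E_{C'}T_{C'}(t)$ grows linearly, and the rule is not uniformly good.

A rule that meets a specification is uniformly good, so (i) and (ii) follow from Theorem 1.

For (iii), let $C'\in B(C)$ and $A_t=\{L_{C'}(t)\ge d(C,C')t/2\}$. As in Appendix A, $\mathsf P_C(A_t)\to1$. By Markov's inequality, $\mathsf P_{C'}(A_t)\le t^{-\rho_{C'}+o(1)}$. Let $N_t(x,a)$ count the pulls of $a$ at $x$. Since $g_C=g_{C'}$, inequality (3) gives
$$\sum_{x,a}\mathsf E_CN_t(x,a)\,I(C,C'|x,a)\ge(\rho_{C'}-o(1))\log t .$$
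The terms with $a=M_C(x)$ vanish. Thus $(1+o(1))\mathsf E_CN_t/\log t$ satisfies the constraints in (2), which proves (iii). ∎

For Theorem 5 we first analyze the default rule on its own. Below, $A$ denotes constants that do not depend on $t$ or on the sample path.

**Lemma 6.** Run Algorithm 2 under $C$. For each $\epsilon>0$ there is a random variable $S\ge1$ with $\mathsf E_C(S\log2S)^{\rho_C}<\infty$ such that
$$L_C(t)\le(c_\rho(C)+\epsilon)\log t+S\quad\text{for all }t .$$
If $B(C)=\emptyset$, the logarithmic term can be omitted.

*Proof.* Let $S_1$ be the last $t$ with $\max_{C''}\Lambda_{t-1}(C'',C)\ge h_C(t)$. By Ville's inequality, $\mathsf P_C(S_1\ge n)\le|\mathcal C|e^{-h_C(n)}$. Every exploiting round after $S_1$ uses $M_C$.

Whether a round is a uniform pull is decided before its side observation is seen. So the uniform pulls form an i.i.d. sample, whose law identifies $C$. Let $S_2$ be the last testing index $s$ at which $\hat C\ne C$, or 0 if there is none. Then $\mathsf P_C(S_2\ge n)\le Ae^{-\sqrt n/A}$.

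Call a testing round *regular* if its index is not a square and $\hat C=C$. Up to time $t$, let $R_t$ count the regular rounds, and let $E_t$ count the exploiting rounds that use $M_C$. We claim that there are $\beta>0$ and a variable $S_3\ge0$ with an exponential tail such that, for all $t$,

- (a) $\Lambda_t(C,C')\ge(1-\epsilon)\alpha\rho_{C'}R_t-S_3$ if $C'\in B(C)$;
- (b) $\Lambda_t(C,C')\ge\beta(R_t+E_t)-S_3$ if $I(C,C')>0$;
- (c) the loss in regular rounds is at most $\alpha(c_\rho(C)+\epsilon)R_t+S_3$.

Each increment $\zeta$ of $\Lambda_t(C,C')$ has $\mathsf E_C[e^{-u\zeta}\mid\text{past}]\le1$ for $u\in[0,1]$. Under a fixed policy, $-u^{-1}\log\mathsf E_Ce^{-u\zeta}\to\mathsf E_C\zeta$ as $u\downarrow0$. This mean is at least $\alpha\rho_{C'}$ in the rounds counted in (a), and is positive in those counted in (b). So for small $u$ and $\beta$, the processes
$$e^{-u[\Lambda_t-(1-\epsilon)\alpha\rho_{C'}R_t]}\qquad\text{and}\qquad e^{-u[\Lambda_t-\beta(R_t+E_t)]}$$
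are supermartingales in the respective cases. Ville's inequality gives (a) and (b). The same argument gives (c), since the loss in a regular round is bounded and has mean $\alpha c_\rho(C)$.

Put $S'=1+S_1+S_2+S_3$. Suppose the $s$th testing round occurs at time $t$, with $s>S_2$. Then $\hat C=C$, so $\Lambda_{t-1}(C,C')<h_{C'}(t)$ for some $C'$ with $M_{C'}\ne M_C$. Also,
$$R_{t-1}\ge s-1-S_2-\sqrt s,\qquad R_{t-1}+E_{t-1}\ge t-1-S_1-S_2-\sqrt t .$$
If $C'\notin B(C)$, then (b) gives $s\le t\le AS'$. If $C'\in B(C)$, then (a) gives
$$\alpha s\le(1+\epsilon)(1-\epsilon)^{-2}\log t+AS'.$$

When $s$ testing rounds have occurred, (c) bounds the loss so far by
$$A(S_1+S_2+\sqrt s)+\alpha(c_\rho(C)+\epsilon)s+S_3.$$
Since $\epsilon$ can be taken arbitrarily small, both assertions follow with $S=AS'$. Finally, $\mathsf P_C(S\ge n)\le An^{-\rho_C}e^{-\sqrt{\log n}/2}$, which gives the moment bound. ∎

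*Proof of Theorem 5.* We first bound the probability of a false confirmation. Let $C$ be the true configuration, and let $I(C',C)>0$. The Hellinger affinity $\chi$ between $C'$ and $C$ in a round played with $M_{C'}$ is less than 1. So for large $b$ and any choice of arm,
$$\mathsf E_C\Big[\sqrt{p_{C'}/p_C}\,(Z_t)\;e^{-b1\{\phi_t\ne M_{C'}(X_t)\}}\,\Big|\,\text{past}\Big]\le\chi+Ke^{-b}=:e^{-\beta}<1 .$$
By Markov's inequality, $C'$ is confirmed in epoch $j$ with conditional probability at most $\exp\{(\kappa_0/2+b\kappa_0-\beta)n_j\}$. Choose $\kappa_0$ so that this is at most $e^{-\kappa_0n_j}$ for all such pairs.

If instead $I(C',C)=0$ and $\lambda_{C'}>0$, then $B(C')=\emptyset$ forces $M_{C'}=M_C$. Hence a wrong policy is selected with conditional probability at most $|\mathcal C|e^{-\kappa_0n_j}$.

*Exponents.* Let $\lambda_C>0$. By Markov's inequality, $C$ fails the likelihood requirement with conditional probability at most $|\mathcal C|e^{-\kappa_0n_j}$. It meets the requirement on decisions whenever $D_j<\kappa n_j$ with $\kappa$ small. So (7) holds, and Lemma 5 gives $\mathcal E_C\ge\lambda_C$.

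*Means and moments.* Now let $C$ be arbitrary. Call epoch $j$ *exceptional* if its trial rule is a wrong policy, or if its alarm sounds after at most $n_j/j$ inferior pulls. By (ii), every $C$ satisfies (5). Lemma 4 and (6) then show that epoch $j$ is exceptional with probability at most $2e^{-\sqrt{n_j}}$ for large $j$. By Minkowski's inequality, the total length $U$ of the exceptional epochs has moments of all orders.

Each round is assigned to the default rule, or not, before its side observation is seen. So Lemma 6 applies to the rounds that this rule receives, and its own time never exceeds the real time.

Outside the exceptional epochs, there is only one other source of loss. It is a recovery phase that follows more than $n_j/j$ inferior pulls by the default rule. By Lemma 6 this requires $2^j/j\le A(j+S)$, and hence $2^j\le AS\log2S$. Such epochs have total length at most $2AS\log2S$. Therefore
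$$L_C(t)\le(c_\rho(C)+\epsilon)\log t+A(S\log2S+U),$$
and the term in $\log t$ is absent when $B(C)=\emptyset$. The last term has a finite moment of order $\rho_C\ge1$. Since $\epsilon$ is arbitrary, the specification is met. ∎

*Proof of Corollary 3.* Type 1 is covered by Theorem 4. Type 2 follows from part 2 of Theorem 1 and from Theorems 4 and 5.

For type 3, let $\lambda$ equal $\lambda_0$ on these configurations and 0 elsewhere. If $C'$ is of type 3 and $M_C\ne M_{C'}$, then $I(C,C')>0$. So (ii) holds for small $\lambda_0$. Moreover, the Hellinger affinities of all such pairs under $M_C$ are at most some $\chi<1$.

Given $q$, choose $C$ with $q_C\ge1/|\mathcal C|$, and use the arm $M_C(x)$ in $\Phi_\lambda(q)$. Let $s$ be the total mass of the type 3 configurations $C'$ with $M_{C'}\ne M_C$. For each of them, extract the factor $(\sqrt{p_Cp_{C'}})^{2q_{C'}/|\mathcal C|}$ from the geometric mean of the densities. The remaining powers are nonnegative, so Hölder's inequality gives
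$$\Phi_\lambda(q)\le e^{\lambda_0s\max\ell}\,\chi^{2s/|\mathcal C|}.$$
This is at most 1 for small $\lambda_0>0$, and Theorem 5 applies. ∎
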